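# A Kraft Inequality and a Logarithmic Singularity for the Total $s$-Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bidirectional agreement systems of $n$ agents on the line with agreement parameter $\rho\le 1/3$. We show that one Kraft-type inequality characterizes the edge lengths such a system can reach or exceed, up to a scale factor depending only on $n$ and $\rho$. As a consequence, for every $n\ge3$, the maximal total $s$-energy has a logarithmic singularity at $s=0$ and no meromorphic continuation, unlike its two-agent counterpart. We also find the first two asymptotic terms of the worst-case communication count for fixed $n$ and $\rho$. For three agents and $\rho\le1/24$, we compute the maximal energy exactly for all $s>0$.

## 1 Introduction

We ask which edge lengths an agreement system can produce. Let $G_0,G_1,\dots$ be undirected graphs on $n$ agents, and let $x_i(t)\in\mathbb R$ be the position of agent $i$ at time $t$. Chazelle [1] collected the edge lengths into the *total $s$-energy*
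$$E(s)=\sum_{t\ge0}\ \sum_{\{i,j\}\in G_t}|x_i(t)-x_j(t)|^s ,$$
and proved that it is finite for all $s>0$ when the agents follow agreement dynamics.

This is a general Dirichlet series. As observed in [1, §1.2], its maximum over two-agent systems extends meromorphically to $\mathbb C$, whereas the energy of a particular system can have a natural boundary. One might hope that maximality is what restores the continuation. The known growth of order $s^{1-n}$ would then come from a pole at the origin.

We show that this fails for every $n\ge3$. The obstruction is a term of relative size $s\ln(1/s)$, and earlier upper and lower bounds are a factor $2^{\Theta(n)}$ apart. To reach the required precision, we work with the lengths themselves and pass to the energy afterwards.

### 1.1 Multiagent Dynamics

**The model.** We use the model of [1], which builds on Moreau's framework [6]. Throughout, $0<\rho\le1/3$ and
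$$a=1-\rho,\qquad b=1-2\rho,\qquad \lambda=\ln\tfrac1a,\qquad \mu=\ln\tfrac1b .$$
Let $[m_{i,t},M_{i,t}]$ be the smallest interval containing agent $i$ and its neighbors in $G_t$. The graphs are arbitrary, and the only constraint on the motion is
$$a\,m_{i,t}+\rho M_{i,t}\le x_i(t+1)\le\rho\, m_{i,t}+aM_{i,t}. \tag{1}$$
An *edge* joins two distinct agents and is counted once at each step where it occurs. The *width* of a system is its initial diameter. A system *ends in consensus* if its agents finish at a single point.

We write $E_n(s)$ for the supremum of $E(s)$ over $n$-agent systems of width 1. For example, $E_2(s)=1/(1-b^s)$. All terms are nonnegative, so we may and do consider only systems with finitely many steps.

**Previous work.** The bound in [1] is $E_n(s)\le s^{1-n}\rho^{-n^2-O(1)}$ for $0<s<1$. Later papers use the *block energy*, in which the edges at each step are replaced by the intervals forming their union.

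Chazelle [2] bounded the block energy by $(3/\rho s)^{n-1}$ and gave a lower bound of $\Omega(1/\rho s)^{n-1}$ for $s=O(1/\log\frac1\rho)$. He also showed that the largest number of steps with an edge longer than $\varepsilon$ is $\Theta(\frac1{\rho n}\log\frac1\varepsilon)^{n-1}$ for $\varepsilon\le\rho^{2n}$. In both results an unspecified constant is raised to the power $n-1$. Chazelle and Karntikoon [3] proved the bound $3en\rho^{-\lfloor n/2\rfloor}$ at $s=1$, along with bounds that depend on the number of connected components.

### 1.2 The Edge Lengths

Let $X$ be a finite multiset of positive reals, let $n\ge2$, and let $\mathbb N=\{0,1,\dots\}$. An *$n$-code* gives the elements of $X$ distinct labels $(r,i)\in\mathbb N^{n-2}\times\mathbb N$. We call $r$ the *address* and write $|r|$ for the sum of its coordinates. The *load* of an address is
$$g_r=\max\{\,x\,b^{-i} : x\in X \text{ has label } (r,i)\text{ for some } i\,\},$$
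with $g_r=0$ if the address is unused. Define
$$\|X\|_n=\min_{n\text{-codes}}\ \sum_{r\in\mathbb N^{n-2}}a^{-|r|}g_r .$$

Informally, an address is an encounter between two agents who start $g_r$ apart and approach each other as slowly as (1) allows. The factor $a^{-|r|}$ is the price of holding that encounter late. As in Kraft's inequality for prefix codes [5], a single weighted sum decides what is feasible.

A system *dominates* $X$ if the elements of $X$ can be matched to distinct edges that are at least as long.

**Theorem 1.1.** *Let $n\ge2$ and $0<\rho\le1/3$.*

(i) *Let $\Gamma_n$ be the supremum of $\|X\|_n$ over the multisets $X$ dominated by an $n$-agent system of width 1. Then $\Gamma_n\le\rho^{-O(n^2)}$, with an absolute implied constant.*

(ii) *Every $X$ is dominated by an $n$-agent system of width at most $(a/b)^{n-2}\|X\|_n$ that ends in consensus. Each matched edge is the only edge of its step.*

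The upper bounds in this paper apply in particular to products of stochastic matrices with positive diagonal, symmetric zero pattern, and nonzero entries at least $\rho$. The constructions use the full freedom of (1), and we do not claim them for that subclass.

### 1.3 The Total $s$-Energy

For $0<s<1$, put
$$Z_n(s)=\frac1{1-b^s}\left(\frac1{1-a^{s/(1-s)}}\right)^{(n-2)(1-s)} .$$

**Theorem 1.2.** *For $n\ge2$, $0<\rho\le1/3$, and $0<s<1$,*
$$(b/a)^{n-2}\ \le\ \bigl(E_n(s)/Z_n(s)\bigr)^{1/s}\ \le\ \Gamma_n\ \le\ \rho^{-O(n^2)} .$$
*If $s$ is small enough in terms of $n$ and $\rho$, the lower bound can be replaced by $72^{1-n}\rho^{-(n-2)(n-3)/2}$.*

The last assertion shows that the exponent $O(n^2)$ has the right order in both theorems. Theorem 1.2 determines $E_n(s)$ within an absolute constant factor for $s=O(1/(n^2\log\frac1\rho))$, and the factor tends to 1 as $s\to0$. For constant $s$ and large $n$, the upper bounds of [2, 3] remain better.

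**Corollary 1.3.** *Fix $n\ge3$ and $0<\rho\le1/3$. As $s\to0^+$,*
$$E_n(s)=\frac{s^{1-n}}{\mu\lambda^{n-2}}\Bigl(1-(n-2)\,s\ln\tfrac1s+O(s)\Bigr).$$
*No function meromorphic near $0$ agrees with $E_n$ on an interval $(0,\delta)$.*

The first case of the corollary can be solved completely, and the solution reveals a second singularity.

**Theorem 1.4.** *Let $0<\rho\le1/24$. For $0<s<1$, $E_3(s)$ is the unique positive root $V$ of*
$$V^{\frac1{1-s}}=\Bigl(\frac{2^s}{1-b^s}\Bigr)^{\frac1{1-s}}+\bigl(1+a^sV\bigr)^{\frac1{1-s}} . \tag{2}$$
*For $s\ge1$, $E_3(s)=2/(1-b^s)$. The function $E_3$ is not differentiable at $s=1$.*

### 1.4 Convergence

The *communication count* $C_\varepsilon(n)$ is the largest number of steps with an edge longer than $\varepsilon$, over all $n$-agent systems of width 1.

**Theorem 1.5.** *Fix $n\ge2$ and $0<\rho\le1/3$. As $\varepsilon\to0$,*
$$C_\varepsilon(n)=\frac{\bigl(\ln\frac1\varepsilon-(n-2)\ln\ln\frac1\varepsilon+O(1)\bigr)^{n-1}}{(n-1)!\;\mu\,\lambda^{n-2}} .$$

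The remaining uncertainty amounts to multiplying $\varepsilon$ by a constant.

The usual route to the count is the inequality $C_\varepsilon(n)\le\varepsilon^{-s}E_n(s)$, and it cannot give even the leading term. The best choice, $s\sim(n-1)/\ln\frac1\varepsilon$, overshoots by the factor $(n-1)!\,(e/(n-1))^{n-1}>\sqrt{2\pi(n-1)}$.

## 2 Applications

We apply Theorem 1.1 to the energy (§2.1), its continuation (§2.2), and the communication count (§2.3). Implied constants in this section may depend on $n$ and $\rho$.

### 2.1 The Maximal Energy

Let $\sigma=s/(1-s)$ and $H=\sum_r a^{\sigma|r|}=(1-a^\sigma)^{2-n}$. For an optimal code of $X$, Hölder's inequality gives
$$\sum_{x\in X}x^s\le\frac{\sum_r g_r^s}{1-b^s}\le\frac{H^{1-s}}{1-b^s}\Bigl(\sum_r a^{-|r|}g_r\Bigr)^s=Z_n(s)\,\|X\|_n^s .$$
Hence $E_n(s)\le\Gamma_n^sZ_n(s)$.

Conversely, let $X$ consist of the numbers $a^{|r|/(1-s)}b^i$ for $(r,i)$ in a large finite box. Then $\|X\|_n\le H$, while $\sum x^s$ tends to $H/(1-b^s)=H^sZ_n(s)$ as the box grows. Theorem 1.1(ii) and scaling give $E_n(s)\ge(b/a)^{(n-2)s}Z_n(s)$. This proves the displayed bounds of Theorem 1.2. $\square$

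### 2.2 Analytic Continuation

We have $1-b^s=\mu s(1+O(s))$ and $1-a^\sigma=\lambda s(1+O(s))$. By §2.1, $E_n(s)=Z_n(s)(1+O(s))$, so
$$\mu\lambda^{n-2}s^{n-1}E_n(s)=s^{(n-2)s}(1+O(s))=1-(n-2)s\ln\tfrac1s+O(s).$$
Suppose that the left side agreed on $(0,\delta)$ with a function meromorphic near $0$. That function would be bounded along the positive axis near $0$, hence holomorphic at $0$ with value 1. But its difference quotient at $0$ tends to $-\infty$ when $n\ge3$. This proves Corollary 1.3. $\square$

The same singularity appears in the other two standard energies.

- For $s<1$, the block energy is at most $E(s)$, and the two agree on single-edge steps. Its maximum is therefore $Z_n(s)(1+O(s))$.
- The kinetic energy $\sum_{t,i}|x_i(t+1)-x_i(t)|^s$ is at most $2E(s)$, because no agent moves farther than the length of its longest edge. In the construction of §3.3, both ends of a matched edge of length $\ell$ travel $a\ell$. The maximal kinetic energy is therefore $2Z_n(s)(1+O(s))$.

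### 2.3 The Communication Count

Let $X_N$ consist of $N$ copies of 1, and give the label $(r,i)$ the weight $e^{\lambda|r|+\mu i}$. The cost of a code is the sum, over the addresses, of the largest weight used there. This lies between $1-b$ times the total weight used and that total. So $\|X_N\|_n$ has the order of the sum of the $N$ smallest weights.

Let $c=1/((n-1)!\,\mu\lambda^{n-2})$. Attaching a unit cube to each label shows that the number of labels with $\lambda|r|+\mu i\le y$ is between $cy^{n-1}$ and $c(y+(n-2)\lambda+\mu)^{n-1}$. The $k$-th smallest weight is thus $\Theta(\exp((k/c)^{1/(n-1)}))$. With $Y=(N/c)^{1/(n-1)}$, it follows that
$$\|X_N\|_n=\Theta\Bigl(\int_0^Y y^{n-2}e^y\,dy\Bigr)=\Theta(Y^{n-2}e^Y).$$

By Theorem 1.1(i), $C_\varepsilon(n)\ge N$ implies $\varepsilon\|X_N\|_n\le\Gamma_n$. By (ii), $\varepsilon\|X_N\|_n<(b/a)^{n-2}$ implies $C_\varepsilon(n)\ge N$. Taking $N=C_\varepsilon(n)$, and applying the second implication to $N+1$, we get
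$$Y+(n-2)\ln Y=\ln\tfrac1\varepsilon+O(1).$$
Solving for $Y$ proves Theorem 1.5. $\square$

## 3 The Proofs

We prove Theorem 1.1(i) in §3.1 and the upper bounds of Theorem 1.4 in §3.2. All constructions are in §3.3.

### 3.1 The General Case

Implied constants in this subsection are absolute, and edges of length zero receive no label.

**The idea behind the proof.** We split time into phases during which the system consists of two independent parts. The important phases are those in which $n-1$ agents contract a great deal among themselves. Such a phase multiplies the diameter by at most $a$ and then subtracts an amount proportional to the initial diameter of those $n-1$ agents. These losses telescope into the Kraft sum. All other phases break into smaller systems, few enough to be labeled with a bounded range of first coordinates.

The first lemma is essentially known. Its inequality for sorted positions is that of twist systems [2], and its potential appears in [1, 3, 4]. Waiting until a wide gap is crossed by a "cap" is a device from [3].

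**A potential.** In an $m$-agent system, sort the current positions as $x_1\le\dots\le x_m$ and put $F_k=\sum_{i\le k}\rho^ix_i$. A step *crosses cut $k$* if it has an edge from a rank at most $k$ to a rank above $k$.

**Lemma 3.1.** *No $F_k$ ever decreases. A step that crosses cut $k$ increases $F_k$ by at least $\rho^{k+1}(x_{k+1}-x_k)$.*

*Proof.* The uncrossed cuts divide the ranks into blocks. The agents of a block $[u,v]$ stay in $[x_u,x_v]$, so we may treat each block separately. Translate so that $x_u=0$, and let $y_u\le\dots\le y_v$ be the new positions.

Take $u\le i<v$. By (1), the agents of ranks $i+1,\dots,v$ land at or above $\rho x_{i+1}$. So does the left endpoint of an edge crossing cut $i$. These are $v-i+1$ agents, so $y_i\ge\rho x_{i+1}$. Hence, for $u\le k\le v$,
$$\sum_{i=u}^k\rho^iy_i\ \ge\ \sum_{i=u}^{\min(k+1,v)}\rho^ix_i ,$$
which gives both claims. $\square$

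If the $m$ agents initially span $[0,g]$, then $\rho^mg\le F_m\le\rho x_m/a$ at all times. Thus their rightmost position always satisfies
$$x_m\ge a\rho^{m-1}g. \tag{3}$$

**Phases.** The *type* of cut $k$ is $j=\min(k,m-k)$. If the current diameter is $\Delta>0$, some cut has $x_{k+1}-x_k\ge2^{-j-1}\Delta$, because these thresholds add up to less than $\Delta$.

Pick such a cut and begin a *phase* of type $j$. The phase ends with the first step that crosses the cut, called its *cap*, and then the next phase begins. The last phase may have no cap. Before the cap, the two sides are independent systems and the gap between them cannot shrink.

In a system of width $D$, a phase belongs to *epoch* $e\in\mathbb N$ if it starts with diameter in $(100^{-e-1}D,\,100^{-e}D]$.

For $k\ge2$, a *piece of order $k$ and width $w$* is the set of edges of a system with at most $k$ agents and width at most $w$. After padding with isolated agents, it has a $k$-code of cost at most $\Gamma_kw$. A piece of order 1 and width $w$ is a single edge of length at most $w$, and we set $\Gamma_1=1$.

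**Lemma 3.2.** *There is an absolute constant $B$ with the following property. In a system of $m\ge2$ agents and width $D$, the edges of the phases in epoch $e$ split into pieces of width $100^{-e}D$, with at most $(B/\rho)^j$ pieces of order $m-j$ for each $1\le j<m$.*

*Proof.* Fix a cut of type $j$. By reflection, we may take it to be cut $j$. From the start of the epoch onward, $F_j$ can grow by at most $(\rho/a)100^{-e}D$. By Lemma 3.1, each capped phase of the epoch that uses this cut adds at least $\rho^{j+1}2^{-j-1}100^{-e-1}D$. There are thus at most $300(2/\rho)^j$ such phases.

Allowing for two cuts per type and one uncapped phase, the epoch has at most $700(2/\rho)^j$ phases of type $j$. Each consists of two systems of at most $m-j$ agents and at most $m^2$ single edges from the cap. One-agent systems have no edges and are discarded. The single edges number $O(m^2(2/\rho)^{m-1})$ in all, so a large enough $B$ works. $\square$

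**Deep phases.** We have $\Gamma_2\le1$, since the successive edges of a two-agent system of width 1 have lengths at most $1,b,b^2,\dots$. Now take a system of $n\ge3$ agents and width 1.

In a phase of type 1, call the $(n-1)$-agent system preceding the cap its *cluster*. The clusters are exactly the pieces of order $n-1$ in Lemma 3.2. Let $g$ and $g'$ be the initial and final diameters of a cluster. The phase is *deep* if $g'\le\rho^ng$ and *shallow* otherwise.

**Lemma 3.3.** *If $g_0,\dots,g_J$ are the widths of the deep clusters in chronological order, then $\sum_j a^{-j}g_j\le\rho^{-n}$.*

*Proof.* Consider a capped deep phase. By symmetry, let the cluster initially span $[0,g]$, with the remaining agent at $\Delta>g$. Just before the cap, the cluster spans $[q-g',q]$, where $q\ge a\rho^{n-2}g$ by (3).

At the cap, every agent has $m_{i,t}\le q$, including the one at $\Delta$. So all agents land in $[q-g',\,\rho q+a\Delta]$. Since $a^2\ge2\rho^2$, the new diameter is at most
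$$a\Delta-aq+g'\le a\Delta-a^2\rho^{n-2}g+\rho^ng\le a\Delta-\rho^ng .$$

Let $\Delta_j$ be the diameter at the start of deep phase $j$. The diameter never grows, so $\Delta_{j+1}\le a\Delta_j-\rho^ng_j$ for $j<J$. Multiplying by $a^{-j-1}$ and summing gives
$$a^{-J}\Delta_J+\rho^n\sum_{j<J}a^{-j-1}g_j\le1 .$$
The lemma follows because $g_J\le\Delta_J$. $\square$

**The remaining edges.** The diameter of a shallow cluster stays above $\rho^n$ times its width. Viewed as a system in its own right, the cluster therefore has at most $h=\lceil n\ln\frac1\rho\rceil$ epochs. Applying Lemma 3.2 with $m=n-1$ splits it into at most $h(B/\rho)^{j-1}$ pieces of order $n-j$, for each $2\le j<n$.

Epoch $e$ of the whole system has at most $B/\rho$ clusters. Its edges outside the deep clusters thus split into pieces of width $100^{-e}$, with at most
$$N_j=2h(B/\rho)^j$$
pieces of order $n-j$, for each $2\le j<n$.

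**The code.** View labels as words in $\mathbb N^{n-1}$. We give a piece of order $n-j$ and width $w$ a prefix $u\in\mathbb N^j$, and complete its labels with an optimal $(n-j)$-code. For order 1, the prefix is the entire label. Provided that no prefix equals or extends another, the labels are distinct. Since $b<a$, the piece adds at most $b^{-|u|}\Gamma_{n-j}w$ to the cost. For order at least 2, it adds at most $a^{-|u|}\Gamma_{n-j}w$.

Set $Q=\lceil1/\rho\rceil$, $T=\lceil2B/\rho\rceil$, and
$$R_j=\Bigl\lceil\frac{N_j}{QT^{j-2}}\Bigr\rceil\le1+\frac{2^{3-j}hB^2}{\rho},\qquad R=\sum_{j=2}^{n-1}R_j=O(h/\rho).$$
Divide $\{0,\dots,R-1\}$ into ranges of sizes $R_2,\dots,R_{n-1}$, and assign prefixes as follows.

- The pieces of order $n-j$ from epoch $e$ receive distinct prefixes with $u_1$ in the range of size $R_j$, with $eQ\le u_2<(e+1)Q$, and with $u_3,\dots,u_j<T$. There are at least $N_j$ such prefixes.
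- Deep cluster number $k$ receives the one-letter prefix $R+k$.

No prefix equals or extends another. As $\rho\le1/3$, we have $b^{-1/\rho}\le27$. Hence $b^{-Q}\le81$, $b^{-T}=O(1)$, and $b^{-R}\le\rho^{-O(n)}$. Prefixes of the first kind therefore satisfy $b^{-|u|}\le\rho^{-O(n)}81^e$. By Lemma 3.3, the total cost is at most
$$a^{-R}\rho^{-n}\Gamma_{n-1}+\rho^{-O(n)}\sum_{j=2}^{n-1}N_j\Gamma_{n-j}\sum_{e\ge0}0.81^e\ \le\ \rho^{-O(n)}\max_{k<n}\Gamma_k .$$
Deleting or shortening elements cannot raise the cost, so this bounds $\Gamma_n$. Theorem 1.1(i) follows by induction. $\square$

### 3.2 The Three-Agent Case

Assume that $\rho\le1/24$.

**Lemma 3.4.** *Each step of a three-agent system reduces the diameter by at least $\rho$ times the total length of its edges.*

*Proof.* Put ranks $1,2,3$ at $0,x,1$. Up to reflection there are five nonempty graphs, and (1) gives the following.

| Edges | Total length | New positions lie in |
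|---|---|---|
| 12 | $x$ | $[\rho x,1]$ |
| 13 | $1$ | $[0,a]$ or $[\rho,1]$ |
| 12, 23 | $1$ | $[\rho x,1-\rho(1-x)]$ |
| 12, 13 | $1+x$ | $[\rho x,a]$ |
| all | $2$ | $[\rho,a]$ |

The claim holds in each row. $\square$

**The case $s\ge1$.** A step at unit diameter with total edge length $S\le2$ has energy at most $S$. The function $S+2E_2(s)(1-\rho S)^s$ is convex in $S$ and equals $2E_2(s)$ at $S=0$ and at $S=2$. So the energy of any step is at most the drop in $2E_2(s)\cdot\mathrm{diam}^s$. Hence $E_3(s)\le2E_2(s)$.

**The parameters for $s<1$.** Write $\eta=1-s$ and $A=2^sE_2(s)$. Equation (2) says that $(A/V)^{1/\eta}+(a^s+1/V)^{1/\eta}=1$. The left side decreases from $\infty$ to $a^{s/\eta}<1$, so there is a unique root $V$. Put $\theta=(A/V)^{1/\eta}$ and $\alpha=\rho sV$. Then
$$A\theta^s=V\theta,\qquad(1-\theta)^\eta=a^s+\frac1V,\qquad V=V\theta+(1-\theta)^s+Va^s(1-\theta)^s. \tag{4}$$

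**Lemma 3.5.** *We have $\theta<1/8$, $\ \alpha\ge(11/3)^\eta$, $\ V\theta\ge1$, and $E_2(s)-\frac1{2\rho}\ge1-\frac s\alpha$.*

*Proof.* The mean value theorem gives $2\rho s\le1-b^s\le2\rho sb^{-\eta}$ and $\rho s\le1-a^s\le\rho sa^{-\eta}$. The first pair implies
$$(b/2\theta)^\eta\le\alpha\le(2\theta)^{-\eta}.$$
By (4), $1-a^s-\rho s/\alpha=1-(1-\theta)^\eta$, and this quantity lies in $[\eta\theta,\ \eta\theta/(1-\theta)]$.

If $\theta\ge1/8$, we would get $\eta\theta\le\rho(2^\eta-4^{-\eta})<3\rho\eta\le\eta/8$, a contradiction. So $\theta<1/8$ and $\alpha\ge(4b)^\eta\ge(11/3)^\eta$.

Next, $\eta\theta/(1-\theta)\ge\rho s(1-1/\alpha)=(\alpha-1)/V$. Therefore $V\theta\ge\frac78\ln\frac{11}3>1$.

Finally,
$$E_2(s)-\frac1{2\rho}=\frac{b^s-b}{2\rho(1-b^s)}\ge\frac{b\eta}{2\rho s}.$$
This is at least 1 if $s\le1/2$. Suppose that $s>1/2$. From $V=A\theta^{-\eta}\le AV^\eta$ and $A\le1/(\rho s)$ we obtain $V\le(\rho s)^{-1/s}$, so
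$$1-\frac s\alpha=1-\frac1{\rho V}\le\ln(\rho V)\le\frac\eta s\Bigl(\ln\frac1\rho+2\Bigr)\le\frac{b\eta}{2\rho s}.\qquad\square$$

**Rounds.** Discard the steps without edges and divide the rest into rounds. Within a round, the *pair* consists of the agents of ranks 1 and 2.

- If the first step has a single edge joining consecutive ranks, reflect so that this edge is 12. The round lasts through the first step at which the third agent has an edge, which we call its cap.
- Otherwise, the round consists of that one step, which is its cap. After a reflection, its graph either contains the edge 12 or is the edge 13 alone.

We append a cap to the last round if needed. It suffices to show that a round taking the diameter from 1 to $D''$ satisfies
$$\sum\ell^s+V(D'')^s\le V, \tag{5}$$
where the sum is over its edge lengths. Scaling and telescoping then give $E_3(s)\le V$.

Let $L\le1/(2\rho)$ be the total length of the edges before the cap. Just before the cap, let $\gamma$ be the distance within the pair and $D'$ the diameter. The possible edges of the cap have lengths $\gamma$, $D'-\gamma$, and $D'$, and at least one of the last two is present.

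Bound $D''$ by applying Lemma 3.4 to the cap. For fixed $\gamma$, the resulting bound on the left side of (5) increases with $D'$. We may therefore replace $D'$ by its upper bound $1-\rho L\ge1/2$. Then $D''$ is replaced by $1-\rho S$, where $S=\sum\ell$.

**Linearization.** Put
$$\kappa=\alpha\,(a(1-\theta))^{-\eta},\qquad f(\ell)=\ell^s-\kappa\ell,\qquad\nu=-f'(1-\theta)=\kappa-s(1-\theta)^{-\eta}.$$
Then $\nu\ge0$ and $\kappa-\nu\ge s$. By (4),
$$\kappa-\rho\nu=\rho s(1-\theta)^{-\eta}(a^sV+1)=\alpha .$$
Bound the concave function $V(1-\rho S)^s$ by its tangent at $S=\theta/\rho+1-\theta$, which has slope $-\kappa$. In view of (4), inequality (5) follows from
$$\sum f(\ell)\le V\theta-\kappa\theta/\rho+f(1-\theta)=\eta V\theta+f(1-\theta)-\nu\theta. \tag{6}$$

By concavity, $f(\ell)\le f(1-\theta)-\nu\theta+\nu(1-\ell)$. This settles (6) for the round consisting of the edge 13 alone.

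In every other round, the pair has at least one edge. Let the lengths of its edges be $y_0,\dots,y_k=y$, so that $y_{i+1}\le by_i$. Since $D'\ge1/2$ and $\kappa\ge2^\eta$, we have $f(D')\le0$. The edges at the third agent thus contribute at most $f(1-\theta)-\nu\theta+\nu(\rho L+\gamma)$ to (6).

Moreover, $\rho L+\gamma\le\rho\sum_{i<k}y_i+y$. This is an equality if the last pair edge belongs to the cap, and otherwise it follows from $\gamma\le by$. It remains to prove that
$$\Phi:=\sum_{i<k}(y_i^s-\alpha y_i)+y^s-sy\ \le\ \eta V\theta .$$

*Case I: $y^s<\alpha y$.* The earlier edges are longer than $y$, so their terms are negative. Thus $\Phi\le y^s-sy\le\eta\le\eta V\theta$.

*Case II: $y^s\ge\alpha y$.* Extend the sequence by $y_{k+i}=b^iy$. By Lemma 3.5,
$$\sum_{i\ge k}(y_i^s-\alpha y_i)-(y^s-sy)\ \ge\ \alpha y\Bigl(E_2(s)-1-\frac1{2\rho}+\frac s\alpha\Bigr)\ge0 .$$
So $\Phi\le\sum_{i\ge0}(y_i^s-\alpha y_i)$.

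Let $u=\rho\sum_iy_i$, which we may assume is positive, and let $z_i=2ub^i$. The two sequences have the same sum, and $y_i/z_i$ is nonincreasing. Hence $y_i-z_i$ changes sign at most once, from positive to negative. Since $z_i^{-\eta}$ increases,
$$\sum y_i^s\le\sum z_i^s+s\sum z_i^{-\eta}(y_i-z_i)\le\sum z_i^s=Au^s .$$
Therefore $\Phi\le Au^s-sVu$. The right side is largest at $u=\theta$, where it equals $\eta V\theta$. This proves (5). $\square$

### 3.3 The Lower Bounds

**The handover.** As in [1], we repeatedly let $n-1$ agents run a smaller system. The difference is that the agent left out changes from one run to the next.

Suppose that $n-1\ge2$ agents are at $0$ and one is at $\ell$. Leave one agent at $0$ isolated, and join the other $n-2$ to the agent at $\ell$. Every agent of this star has $[m_{i,t},M_{i,t}]=[0,\ell]$. These $n-1$ agents may therefore assume any configuration in $[\rho\ell,a\ell]$. We call this step a *handover*.

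**Lemma 3.6.** *Let $n\ge3$, and let $\mathcal S_0,\dots,\mathcal S_J$ be $(n-1)$-agent systems ending in consensus. Suppose that $\mathcal S_j$ has width $d_j$ and finishes within distance $f_j$ of an end of its initial interval. If numbers $\Delta_j$ satisfy*
$$d_j\le(b/a)\Delta_j\quad(j\le J),\qquad\Delta_{j+1}\le a(\Delta_j-f_j)\quad(j<J),$$
*then some $n$-agent system of width $\Delta_0$ runs congruent copies of all the $\mathcal S_j$ in turn and ends in consensus.*

*Proof.* At stage $j$, one agent is idle. The others lie on one side of it, in the initial configuration of $\mathcal S_j$, with the designated end facing away from it. We keep that end at distance at least $\Delta_j$ from the idle agent, with equality for $j=0$.

After $\mathcal S_j$ has run, its agents sit together at distance $\ell\ge\Delta_j-f_j\ge\Delta_{j+1}/a$ from the idle one. Since $d_{j+1}\le b\ell$, a handover can set up $\mathcal S_{j+1}$ with its designated end at distance $a\ell\ge\Delta_{j+1}$ from the new idle agent. After stage $J$, one step with the complete graph produces consensus. $\square$

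**Proof of Theorem 1.1(ii).** For $n=2$, start the agents $\|X\|_2$ apart. At each step they trade sides, each traveling $a$ times their distance. This produces edges of lengths $\|X\|_2b^i$ for as long as needed, and one more step makes the agents meet.

For $n\ge3$, take an optimal code and let $X_j$ be the part of $X$ whose addresses begin with $j$. Then $\sum_ja^{-j}\|X_j\|_{n-1}\le\|X\|_n$. Induction supplies a system $\mathcal S_j$ dominating $X_j$, of width $d_j\le(a/b)^{n-3}\|X_j\|_{n-1}$. Apply Lemma 3.6 with $f_j=d_j$ and $\Delta_j=(a/b)\sum_{k\ge j}a^{j-k}d_k$. $\square$

**Completion of Theorem 1.4.** For $s\ge1$, start at $0,0,1$, join both agents at $0$ to the third, and move to $\rho,\rho,a$. Repeating this gives energy tending to $2E_2(s)$.

For $s<1$, start at $0,1-2\theta,1$. Let the two right agents shrink their distance by the factor $b$ for many steps and then meet at $1-\theta$. Their energy approaches $A\theta^s$. Since $2\theta a\le b$, a handover along an edge of length $1-\theta$ reproduces the initial configuration, reflected and scaled by $a(1-\theta)$. Repeating and using (4), we find that
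$$E_3(s)\ge\frac{A\theta^s+(1-\theta)^s}{1-a^s(1-\theta)^s}=V .$$

The ratio $E_3(s)/(2E_2(s))$ equals 1 for $s\ge1$. For $s<1$, it is at least $\alpha\ge(11/3)^{1-s}$, because $2E_2(s)\le1/(\rho s)$. So $E_3$ is not differentiable at 1. $\square$

**The quadratic exponent.** We prove the last assertion of Theorem 1.2. Say that an $m$-agent system is *$c$-good* at $s$ if it has width 1, ends in consensus, and has energy at least $c^sZ_m(s)$. We show by induction that $c_m$-good systems exist for all small $s$, where
$$c_2=\tfrac12,\qquad c_{m+1}=c_m\,\rho^{2-m}/72 .$$
This suffices, since $c_n\ge72^{1-n}\rho^{-(n-2)(n-3)/2}$. The case $m=2$ is clear. Below, $o(1)$ refers to $s\to0$ with $m$ and $\rho$ fixed.

*Step 1: some $(c_m/12)$-good $m$-agent system finishes within $\delta=3\rho^{m-2}$ of an end of its initial interval.*

For $m=2$ there is nothing to prove, so let $m\ge3$. We use a ladder of powers of $\rho$, as in the lower bound for $s=1$ in [1]. With $m-1$ agents at $p$ and one at $p+\ell$, perform the following cycle.

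1. Join the lone agent to one of the others. Move it to $p+a\ell$ and its partner to $p+\rho\ell$.
2. For $j=1,\dots,m-2$, join the $j$ agents at $p+\rho^j\ell$ to one more agent at $p$, and move all $j+1$ of them to $p+\rho^{j+1}\ell$. At the last of these steps, arrange them instead as a $c_{m-1}$-good system scaled to width $s\ell$, with left end $p+\rho^{m-1}\ell$. This obeys (1) when $s\le b\rho^{m-2}$.
3. Run that system.

The $m-1$ agents finish at $p+\zeta\ell$, where $\rho^{m-1}\le\zeta\le\rho^{m-1}+s$. So the cycle multiplies $\ell$ by $\tau=a-\zeta$.

Starting from $p=0$ and $\ell=1$, perform $P=\lceil(m-2)\lambda^{-1}\ln\frac1\rho\rceil$ cycles. Then use the complete graph to set up a $c_m$-good system scaled to width $b\tau^P$, and run it. For small $s$, the final position is at most $\zeta/\rho+a^P\le\delta$.

Because $P$ does not depend on $s$, each cycle has energy at least $(1-o(1))Z_{m-1}(s)=(1-o(1))\lambda sZ_m(s)$. The total energy divided by $Z_m(s)$ is thus at least
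$$(bc_m\tau^P)^s+(1-o(1))P\lambda s=1+s\ln\bigl(bc_m(\tau/a)^P\bigr)+o(s).$$
From $\lambda\ge\rho$ and $x\ln(1/x)\le1/e$, we get $P\rho^{m-1}\le1/9+1/e$. Hence $(\tau/a)^P\ge1-P\zeta/a>0.28$ for small $s$. As $0.28\,b>1/12$, the system is $(c_m/12)$-good.

*Step 2: chaining.*

Let $\sigma=s/(1-s)$. Apply Lemma 3.6 to scaled copies of the system from Step 1, with
$$\Delta_j=a^{j(1+\sigma)},\qquad f_j=(1-a^\sigma)\Delta_j,\qquad d_j=f_j/\delta .$$
Here $\Delta_0=1$ and $\Delta_{j+1}=a(\Delta_j-f_j)$. The condition $d_j\le(b/a)\Delta_j$ holds for small $s$, because $1-a^\sigma\to0$. As $J\to\infty$, the guaranteed energy tends to
$$\sum_{j\ge0}\Bigl(\frac{c_mf_j}{12\delta}\Bigr)^sZ_m(s)=\Bigl(\frac{c_m}{12\delta}\Bigr)^s(1-a^\sigma)^{s-1}Z_m(s)=(2c_{m+1})^sZ_{m+1}(s).$$
A large finite $J$ therefore gives a $c_{m+1}$-good system. This completes the proof of Theorem 1.2. $\square$
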